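# Estimating Frequency of Change: Consistency from One Inequality

Claude

*Autonomous unpublished manuscript*

Suppose that a data item changes by a Poisson process, and that a client who accesses it at a regular interval learns only whether it has changed. Cho and Garcia-Molina proposed a logarithmic estimator of the change frequency for this setting. Their main theorem says that, for any fixed frequency, its bias and variance vanish as the number of accesses grows. In this paper we prove the theorem by squaring one deterministic inequality and taking expectations. The only probabilistic facts needed are the mean and variance of a binomial variable, and the proof gives an explicit error bound for every sample size.

Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

General Terms: Theory

Additional Key Words and Phrases: Change frequency estimation, consistency, Poisson process

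## 1. INTRODUCTION

A crawler that revisits a Web page can see that the page differs from its stored copy, but usually not how many times it was modified. Counting the detected changes therefore underestimates how often the page changes. For Poisson changes and regular accesses, Cho and Garcia-Molina [2003] correct the count with the estimator

$$\hat r=-\log\left(\frac{\bar X+0.5}{n+0.5}\right). \tag{1}$$

Here $n$ is the number of accesses and $\bar X$ is the number of them that detect no change. The quantity being estimated is $r$, the expected number of changes per access interval. Their main theoretical result, Theorem 4.4, states that $E[\hat r]\to r$ and $V[\hat r]\to 0$ as $n\to\infty$ with $r$ fixed.

The fraction in Equation 1 converges to $e^{-r}$ by the law of large numbers. The difficulty is that the logarithm is unbounded near zero, so this convergence does not by itself control the moments of $\hat r$.

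**Example 1** Let $r>0$ and delete both constants $0.5$ from Equation 1. The fraction $\bar X/n$ has the same limit as before. But it equals zero with positive probability, so $E[-\log(\bar X/n)]=\infty$ for every $n$. □

The usual remedy is to treat the rare, small values of $\bar X$ separately. We show that no separate treatment is needed. Our contributions are as follows:

— We prove the consistency theorem, under its original assumptions, from an inequality that holds for every value of $\bar X$ (Section 3.1). The proof has no case distinction, tail bound or probabilistic limit theorem.

— We show that the resulting error bound also holds for pairwise independent observations, and that its leading constant cannot be lowered in that generality (Section 3.3).

— With the same auxiliary function, we give a short proof of Theorem D.2 of Cho and Garcia-Molina. It gives the limiting bias of an estimator that uses last-modified dates, for Poisson changes and $n\ge2$ regular accesses (Appendix A).

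### 1.1 Related work

The proof in [Cho and Garcia-Molina 2003] replaces the binomial distribution by a normal distribution, replaces that by a point mass, and integrates the logarithm against the point mass. It does not justify the exchange of limit and expectation, and Example 1 shows that a justification is needed.

The correction by $0.5$ goes back to Haldane [1956] and Anscombe [1956]. Pettigrew et al. [1986] study the statistic of Equation 1, up to sign, and obtain a bias of order $n^{-2}$ (see the account in [Wei et al. 2021]). That asymptotic result is finer than ours. Our contribution is the short proof, and we claim no improvement in the rate.

Later work on crawling analyzes other estimators. Upadhyay et al. [2020] derive confidence intervals after clipping the estimate to a range known in advance. Avrachenkov et al. [2022, Theorem 1] bound the expected error of a smoothed ratio estimator under Poisson access times. They handle its singularity by splitting the expectation in two and applying a Chernoff bound. Section 3.2 compares our proof with the simplest form of this splitting argument that we know.

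The closest earlier idea comes from density estimation. There, an upper bound on a likelihood ratio is used to compare its logarithm with the Hellinger distance, at the cost of a logarithmic factor [Birgé and Massart 1998, Lemma 5; Ghosal and van der Vaart 2007]. Our inequality applies the same principle to $\hat r$, using only the familiar monotonicity of the chord slopes of the exponential function.

## 2. PRELIMINARIES

This section fixes the model and the error measure. All logarithms are natural.

### 2.1 The model for changes and accesses

An element, such as a Web page, changes by a Poisson process of rate $\lambda\ge0$. We hold a copy from time $0$ and access the element at times $I,2I,\dots,nI$. The *frequency ratio* is $r=\lambda I$.

Let $X_i$ be $1$ if the element changes in the $i$th interval and $0$ otherwise. The intervals are disjoint, so the $X_i$ are independent, and each is zero with probability $q=e^{-r}$. Thus $\bar X=\sum_{i=1}^n(1-X_i)$ satisfies

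$$E[\bar X]=nq,\qquad V[\bar X]=nq(1-q). \tag{2}$$

### 2.2 Error of an estimator

The mean squared error is the sum of the squared bias and the variance:

$$E[(\hat r-r)^2]=(E[\hat r]-r)^2+V[\hat r]. \tag{3}$$

The two limits in the consistency theorem are therefore together equivalent to $E[(\hat r-r)^2]\to0$.

## 3. CONSISTENCY: EXISTENCE OF CHANGE

We first prove the theorem. We then compare the proof with the standard alternatives and examine the bound that it gives.

### 3.1 Is the estimator consistent?

Although $\hat r$ is nonlinear in $\bar X$, the quantity $e^{-\hat r}$ is affine in $\bar X$. We pass from one to the other through

$$g(t)=\int_0^1e^{-tu}\,du .$$

Like its integrand, $g$ is positive and decreasing in $t$ on the whole real line. It satisfies $t\,g(t)=1-e^{-t}$ for all $t$.

**Theorem 3.1** *Let an element change by a Poisson process and be accessed $n\ge1$ times at a regular interval, with frequency ratio $r\ge0$. Put $v=(e^r-1)/n$. Then the estimator of Equation 1 satisfies*

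$$E[(\hat r-r)^2]\le\left(v+\frac{v^2}{4}\right)\log^2(2n+1). \tag{4}$$

*In particular, for every fixed $r$,*

$$\lim_{n\to\infty}E[\hat r]=r\qquad\text{and}\qquad\lim_{n\to\infty}V[\hat r]=0 .$$

**Proof.** Since $\bar X\ge0$ and $r\ge0$, the error $d=\hat r-r$ is at most $L=\log(2n+1)$. Hence $g(d)\ge g(L)$, and

$$|d|=\frac{|e^{-d}-1|}{g(d)}\le\frac{|e^{-d}-1|}{g(L)}=L\left|\frac{\bar X-nq}{nq}+\frac v2\right|. \tag{5}$$

The last step substitutes $e^{-d}=\frac{\bar X+0.5}{(n+0.5)q}$, $\;g(L)=\frac{n}{(n+0.5)L}$ and $v=\frac{1-q}{nq}$.

By Equation 2, $(\bar X-nq)/(nq)$ has mean $0$ and variance $v$. Squaring (5) and taking expectations therefore gives (4). For fixed $r$ the right side of (4) tends to zero, and Equation 3 gives both limits. □

### 3.2 What does the proof avoid?

We know of two standard ways to make the original argument rigorous. Write $Y=e^{-\hat r}$.

(1) **Splitting the expectation.** Choose a threshold, say $q/2$. On the event $Y\ge q/2$, bound the error by the mean value theorem. On the complementary event, bound the error by $L$ and the probability by a Chebyshev or Chernoff inequality. Then compute $E[(Y-q)^2]$ and combine the two parts.

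(2) **Uniform integrability.** Obtain $\hat r\to r$ in probability from the law of large numbers and continuity. Show that $E[1/Y]$ stays bounded, for instance from the formula for $E[1/(\bar X+1)]$ in [Chao and Strawderman 1972]. Deduce that $\hat r^2$ is uniformly integrable, and apply Vitali's convergence theorem.

The first route is the more elementary one. Our proof keeps two of its ingredients, the bound $L$ and the second-moment calculation. The threshold, the two cases, the mean value theorem and the tail inequality are all replaced by the comparison $g(d)\ge g(L)$.

### 3.3 How tight is the bound?

For Poisson changes and fixed $r>0$, the variance of $\hat r$ is known to be of order $1/n$ [Pettigrew et al. 1986]. The bound (4) is larger by a factor of order $\log^2 n$, which does not affect consistency.

The factor arises because the proof uses nothing about the distribution of $\bar X$ beyond Equation 2. In particular, (4) holds whenever the $X_i$ are *pairwise* independent with $\Pr\{X_i=0\}=e^{-r}$. In that generality the bound is asymptotically attained.

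**Example 2** Let $n=2^m-1$ and index the accesses by the nonzero vectors $a\in\{0,1\}^m$. Following the standard parity construction, choose $U$ uniformly from $\{0,1\}^m$ and set $X_a=1$ exactly when $a\cdot U$ is even. Any two distinct nonzero vectors are linearly independent modulo $2$. So the $X_a$ are pairwise independent fair bits, which corresponds to $r=\log2$ and $v=1/n$.

With probability $1/(n+1)$ we have $U=0$, and then $\bar X=0$. Therefore

$$E[(\hat r-r)^2]\ge\frac{(\log(2n+1)-\log2)^2}{n+1}.$$

The ratio of this lower bound to the right side of (4) tends to $1$ as $m\to\infty$. □

## 4. CONCLUSION

For Poisson changes and regular accesses, the consistency theorem of Cho and Garcia-Molina follows from one pointwise comparison. The constant $0.5$ caps the estimate at $\log(2n+1)$. This cap bounds the error by the absolute value of an affine function of the observed count, and the binomial mean and variance finish the proof.

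### 4.1 Future Work

We have not treated irregular access intervals. There the maximum likelihood estimator is defined by an equation and in general has no closed form. It would be useful to find a smoothed version of it whose mean squared error can be bounded as directly.

## A. BIAS: LAST DATE OF CHANGE

This appendix proves Theorem D.2 of [Cho and Garcia-Molina 2003]. It is not needed for Section 3. The original proof works with the conditional densities of a sum of truncated exponential variables. We use the Laplace transform of the sum instead, as Bartholomew [1963] does for censored lifetimes. We then integrate the transform to obtain a negative moment, a standard device [Cressie et al. 1981].

Choose the unit of time so that $I=1$ and $\lambda=r$. If $X_i=1$, let $t_i$ be the time from the most recent change to the $i$th access. Otherwise let $t_i=1$. The pairs $(X_i,t_i)$ depend on disjoint intervals, so they are independent. Since $\Pr\{t_i>u\}=e^{-ru}$ for $0\le u<1$, the variable $t_i$ has density $re^{-ru}$ on $[0,1)$, where $X_i=1$. Its remaining mass $e^{-r}$ lies at $1$, where $X_i=0$.

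The estimator in Figure 10 of that paper is $\tilde r=X/T$, with $X=\sum_iX_i$ and $T=\sum_it_i$. For $r>0$ write

$$\frac{E[\tilde r]}{r}=\sum_{k=1}^nB_k,\qquad B_k=\frac kr\,E\!\left[\frac{\mathbf 1\{X=k\}}{T}\right].$$

**Theorem A.1** *Assume Poisson changes and a fixed number $n\ge2$ of regular accesses. As $r\to\infty$, every $B_k$ with $k\ne n$ tends to zero. As $r\to0$, every $B_k$ with $k\ne1$ tends to zero. Moreover,*

$$\lim_{r\to\infty}\frac{E[\tilde r]}r=\frac n{n-1},\qquad \lim_{r\to0}\frac{E[\tilde r]}r=n\log\frac n{n-1}.$$

**Proof.** For $s\ge0$,

$$E[e^{-st_i}\mathbf 1\{X_i=1\}]=r\,g(r+s),\qquad E[e^{-st_i}\mathbf 1\{X_i=0\}]=e^{-(r+s)}.$$

Insert $1/T=\int_0^\infty e^{-sT}ds$ into $B_k$. The integrand is nonnegative, so we may exchange the integral and the expectation. Independence and the substitution $t=r+s$ give

$$B_k=k\binom nk r^{k-1}\int_r^\infty g(t)^k e^{-(n-k)t}\,dt. \tag{6}$$

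For $t>0$ we have $e^{-t}\le g(t)\le\min(1,1/t)$.

Let $r\to\infty$. For $k<n$ the integral in Equation 6 is at most $e^{-r}$, so $B_k\to0$. For $k=n$, the bounds $(1-e^{-r})/t\le g(t)\le1/t$ on $t\ge r$ give

$$(1-e^{-r})^n\frac n{n-1}\le B_n\le\frac n{n-1},$$

which proves the first limit.

Let $r\to0$. The integrand in Equation 6 is at most $\min(1,t^{-n})$, which is integrable on $(0,\infty)$. So $B_k=O(r^{k-1})\to0$ for $k\ge2$, while

$$B_1\to n\int_0^\infty\!\!\int_0^1e^{-(n-1+u)t}\,du\,dt=n\int_0^1\frac{du}{n-1+u}=n\log\frac n{n-1}.\qquad\square$$

The condition $n\ge2$ is implicit in the original statement. For $n=1$, Equation 6 gives $E[\tilde r]=\infty$.
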